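# The Envelope behind KDE Points

Claude

*Autonomous unpublished manuscript*

### Deterministic Fokker–Planck Transport for Targets That Cannot Be Deconvolved

**Abstract.** Deterministic Fokker–Planck transport moves particles along the score of a target minus the score of their own kernel density estimate (KDE). Its final particles are read as a sample from the deconvolved target, but most targets have no deconvolution. We determine what takes its place. Vanishing noise selects a single stationary state, whose KDE is, up to a constant, a rejection-sampling envelope touching the target wherever there are particles. For the multivariate Laplace kernel this envelope is optimal in every dimension $d$. For the Gaussian kernel it is within a factor $(2/\sqrt3)^d$ of optimal, and no continuous bounded radial kernel improves this worst case by more than a constant. On the line, for the Laplace kernel and a class of light-tailed targets, we prove that the noiseless $J$-particle system converges globally and reaches the envelope at the optimal rate $J^{-2}$.

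**Keywords.** KDE points • rejection sampling • variational inference • balayage • super-root-$n$ convergence

**Mathematics Subject Classification.** 65C05 • 65C35 • 31C15 • 62G07

## 1 Introduction

A probability density $\pi$ on $\mathbb R^d$ that is known only up to a constant can be approximated by interacting particles. Given a kernel $\kappa$ and a bandwidth $h>0$, write $k=\kappa^h=h^{-d}\kappa(\cdot/h)$. Klebanov (2024) studies the dynamics

$$
\dot X_j=\nabla\log\frac{\pi}{\mathrm{KDE}[\boldsymbol X]}(X_j),\qquad \mathrm{KDE}[\boldsymbol X]=\frac1J\sum_{i=1}^J k(\cdot-X_i),\tag{1.1}
$$

and calls its equilibria with pairwise distinct particles *KDE points*. He observes that they follow a distribution $\check\rho$ with $k*\check\rho\approx\pi$. He then uses their KDE as a proposal for importance sampling and interprets (1.1) as an approximate minimization of the reverse Kullback–Leibler divergence $D_{\mathrm{KL}}(\mathrm{KDE}\,\|\,\pi)$.

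If $\pi$ is a kernel mean embedding, the equation $k*\check\rho=\pi$ has a solution. For a Bayesian posterior it usually has none. For instance, a density proportional to $e^{-|x|^4}$ is not a Gaussian mixture at any bandwidth. This raises our question: *what is $\check\rho$ when the target cannot be deconvolved, and in what sense does its KDE approximate the target?*

The answer has three parts.

**(A) The KDE is an envelope.** There is exactly one probability measure $\check\rho$, and one constant $M$, such that
$$
\pi\le M\,k*\check\rho\ \text{ everywhere},\qquad \pi= M\,k*\check\rho\ \text{ on }\operatorname{supp}\check\rho .
$$
- It is the vanishing-noise limit of the stationary states of the infinite ensemble (Theorem 4.2).
- For the Laplace kernel and Gaussian or other homogeneous potentials, it is the only bounded stationary density even without noise (Theorem 4.4).

**(B) The kernel decides how good the envelope is.**
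- For the Laplace kernel, $\check\rho$ minimizes the *forward* Rényi divergence of order infinity. In other words, it gives the best rejection sampler among all mixtures of the kernel (Theorem 5.1).
- For the Gaussian kernel, the worst-case loss is $(2/\sqrt3)^d$, up to a factor that is asymptotically between $0.968$ and $1$. A loss of this order is unavoidable for continuous bounded radial kernels (Theorem 5.2).

**(C) On the line, finitely many particles find the envelope.** This holds for the Laplace kernel and a class of targets that includes all smooth strongly log-concave densities and many multimodal ones (Theorem 6.1).
- For large $J$, the KDE points are unique and attract every trajectory.
- Their KDE has uniform relative error $O(J^{-2})$ with respect to $k*\check\rho$. This settles, in that setting, the convergence and super-root-$n$ questions left open by Klebanov (2024).

Sections 2 and 3 cover earlier work and notation. Sections 4, 5 and 6 treat (A), (B) and (C). Section 7 draws consequences for inference and sampling, and Section 8 concludes. The longer proofs are in Appendix A.

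## 2 Related Work

Replacing a density by a KDE in a diffusion velocity goes back to Degond and Mustieles (1990) and was used for sampling by Liu et al. (2019). Klebanov (2024) introduced KDE points and stated instantaneous decay results for the reverse Kullback–Leibler divergence, with a bandwidth chosen after the configuration.

The same velocity field has since appeared in drifting models (Deng et al., 2026). Franz et al. (2026) show that a score difference vanishing everywhere identifies the data distribution. Balasubramanian (2026) obtains conditional, time-averaged bounds on the particle velocities. Gretton et al. (2026) distinguish the field from the gradient of the smoothed divergence, and Stéphanovitch and Aamari (2026) prove that for the Gaussian kernel it is not the Wasserstein gradient of any $C^2$ functional. In these works the target has the form $k*\nu$ by construction. The same is true of the kernel mean embeddings used for quantization by Belhadji et al. (2025) and Chen et al. (2025). Aeckerle-Willems et al. (2026) analyze importance sampling with KDE proposals built from random samples. We know of no earlier identification of the limit of (1.1) for general targets that are not convolutions.

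The measure in (A) is a classical object of potential theory. Up to normalization it solves the Gauss variational problem (Ohtsuka, 1961), and for the Laplace kernel its potential is a least excessive majorant (Shiryaev, 1978). The domination principle (Cartan, 1945), the maximum principle with a constant (Ugaheri, 1950), and the use of equilibrium measures to compare masses (see Landkof, 1972) are classical too. The new points are the connection with (1.1), the uniqueness and convergence theorems, and the constants in Theorem 5.2.

Our Gaussian bound is a sharp form of the covering lemma of nonparametric regression (Stone, 1977; Devroye and Wagner, 1980). At noise level one, our stationarity equation is the symmetric Sinkhorn equation, whose convexity is used by Feydy et al. (2019). Piecewise exponential envelopes, and the rate $J^{-2}$ for them, are familiar from adaptive rejection sampling (Gilks and Wild, 1992; Hörmann et al., 2004). Those envelopes are constructed by design, whereas (1.1) imposes no inequality.

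## 3 Preliminaries and Notation

A *target* is a continuous probability density $\pi>0$ with $\pi(x)\le C(1+|x|)^{-2d-1}$. We use two kinds of kernels.

- A *regular* kernel is an even, strictly positive probability density $\kappa\in C_0(\mathbb R^d)$ with strictly positive Fourier transform. Gaussian and Student kernels are regular.
- The *Laplace kernel* is $\kappa=\int_0^\infty e^{-t}\gamma_t\,dt$, where $\gamma_t$ is the density of $\mathcal N(0,2tI)$. It satisfies $(1-\Delta)\kappa=\delta_0$ and is the law of $\sqrt{2E}\,G$ for independent $E\sim\mathrm{Exp}(1)$ and $G\sim\mathcal N(0,I)$.

For $d=1$ the Laplace kernel is $\frac12e^{-|x|}$, which is regular. For $d\ge2$ it has a pole at the origin and differs from the kernel $e^{-|x|}$ that often carries the same name.

Measures are finite and nonnegative, $|n|$ is the mass of $n$, and densities are identified with measures. We write $\mu_{\boldsymbol X}=J^{-1}\sum_j\delta_{X_j}$ and
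$$
\langle n,n'\rangle=\int k*n\,dn',\qquad \|n\|^2=\langle n,n\rangle .
$$
For measures of finite energy, $\|n-n'\|^2\ge0$, with equality only if $n=n'$. For regular kernels this follows by Fourier transformation. For the Laplace kernel it follows by integrating the Gaussian case over $t$.

The *rejection constant* of a probability measure $\mu$ is
$$
R(\mu)=\sup_x\frac{\pi(x)}{k*\mu(x)}=\exp D_\infty(\pi\,\|\,k*\mu).
$$
It is the expected number of proposals from $k*\mu$ per exact sample from $\pi$. Its optimal value is
$$
R_{\mathrm{opt}}=\inf_\mu R(\mu)=\inf\{|n|:\ k*n\ge\pi\}.
$$

## 4 The Envelope as a Stationary State

**Definition 4.1.** A measure $m$ is an *envelope measure* if $u_*:=k*m$ satisfies $u_*\ge\pi$ on $\mathbb R^d$ and $u_*=\pi$ on $\operatorname{supp}m$. We set $M=|m|$ and $\check\rho=m/M$, so that $R(\check\rho)=M$.

Multiplying $\pi$ by a constant multiplies $m$, $M$ and $R_{\mathrm{opt}}$ by that constant. We may therefore use unnormalized targets in proofs.

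Particles governed by (1.1) can be trapped with the wrong mass in each mode (Klebanov, 2024, Section 7), so in general a rule is needed to single out one stationary state. We use vanishing noise. Let $\rho_t$ be the law of a solution of
$$
dX=\nabla\log\frac{\pi}{k*\rho_t}(X)\,dt+\sqrt{2\varepsilon}\,dW .
$$
The associated probability flow has velocity $\nabla\log\big(\pi/(\rho_t^{\varepsilon}\;k*\rho_t)\big)$. As for KDE points, stationarity means that this velocity vanishes. We thus call a positive continuous probability density $\rho$ *$\varepsilon$-stationary* if
$$
\rho^\varepsilon\,(k*\rho)=c\,\pi\quad\text{for some }c>0.\tag{4.1}
$$

**Theorem 4.2.** *Let $\kappa$ be regular or the Laplace kernel. For every $d$, $h$ and target $\pi$:*

*(a) There is exactly one envelope measure. Its mass satisfies $M\ge1$, with equality if and only if $\pi=k*\nu$ for some $\nu$, in which case $\check\rho=\nu$.*

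*(b) For each $\varepsilon\in(0,1]$ there is exactly one $\varepsilon$-stationary density $\rho_\varepsilon$.*

*(c) As $\varepsilon\to0$, $\rho_\varepsilon\to\check\rho$ weakly and $k*\rho_\varepsilon\to k*\check\rho$ in $L^1$.*

**Proof.** See Appendix A.1. ∎

We will use a local bound on mass. Put $\kappa_1=\inf_{|z|\le\sqrt d}\kappa(z)>0$. If $k*n\le\pi$ on $\operatorname{supp}n$ and $E$ is a Borel subset of a cube of side $h$, then evaluating $k*n$ at a point of $E\cap\operatorname{supp}n$ gives
$$
n(E)\le h^d\kappa_1^{-1}\sup\nolimits_E\pi .\tag{4.2}
$$
As a first consequence, the relation $k*\check\rho\approx\pi$ becomes exact for small bandwidths.

**Proposition 4.3.** *Fix a target and a regular kernel. Then $M\to1$ as $h\to0$, and hence $\|k*\check\rho-\pi\|_{L^1}\le2(1-1/M)\to0$.*

**Proof.** By (4.2), the envelope measures $m_h$, $h\le1$, are bounded and tight. Let $m_0$ be a weak limit along a sequence $h\to0$. It is also the weak limit of $u_h=\kappa^h*m_h$, so $m_0\ge\pi$. The Fourier transform of $\kappa$ takes values in $(0,1]$, so $\int u_h^2\le\|m_h\|^2=\int\pi\,dm_h$. Therefore
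$$
0\le\int\pi(u_h-\pi)\le\int u_h(u_h-\pi)\le\int\pi\,dm_h-\int\pi u_h\longrightarrow0 .
$$
Since $\pi>0$, this forces $m_0=\pi$, and so $M\to1$. The $L^1$ bound follows from $k*\check\rho\ge\pi/M$. ∎

For an important class of targets, no noise is needed. If $\kappa$ is the Laplace kernel and $\rho$ is a bounded probability density, then $k*\rho\in W^{2,s}$ for all $1<s<\infty$, and in particular $k*\rho\in C^1$. We call $\rho$ *stationary* if $\nabla\log(\pi/k*\rho)=0$ on $\operatorname{supp}\rho$. This is the infinite-ensemble version of KDE points.

**Theorem 4.4.** *Let $\kappa$ be the Laplace kernel and $\pi\propto e^{-V}$, where $V\in C^2(\mathbb R^d)$ is positive away from the origin and $V(\lambda x)=\lambda^pV(x)$ for all $\lambda>0$ and some $p\ge2$. Then, for every $d$ and $h$, $\check\rho$ is a bounded stationary density, and it is the only one.*

**Proof.** See Appendix A.3. ∎

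**Remark 4.5.** The case $p=2$ consists of all centered nondegenerate Gaussians. For $p>2$, the potential need not be convex. None of these targets can be deconvolved, because their tails are lighter than those of $k$. Nothing is assumed about the support of $\rho$, so the theorem also excludes states made of separate patches with different values of $\pi/k*\rho$.

## 5 The Efficiency of the Envelope

We now compare $M$ with $R_{\mathrm{opt}}$. For a regular kernel, let
$$
\Lambda(\kappa)=\sup_{J,\boldsymbol X}\ \frac{\sup_x\mathrm{KDE}[\boldsymbol X](x)}{\max_j\mathrm{KDE}[\boldsymbol X](X_j)}
$$
be the largest factor by which a KDE can exceed its values at the data. It does not depend on $h$. Approximating a measure by empirical measures on its support gives
$$
\sup_{\mathbb R^d}k*\nu\le\Lambda(\kappa)\sup_{\operatorname{supp}\nu}k*\nu\quad\text{for every measure }\nu.\tag{5.1}
$$

**Theorem 5.1.** *(a) For the Laplace kernel, in every dimension, $k*n\ge\pi$ implies $k*n\ge u_*$. Hence $M=R_{\mathrm{opt}}$, and $\check\rho$ is the unique minimizer of $\mu\mapsto D_\infty(\pi\,\|\,k*\mu)$.*

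*(b) For a regular kernel and any $h$, the supremum of $M/R_{\mathrm{opt}}$ over all targets equals $\Lambda(\kappa)$.*

**Proof.** See Appendix A.4. ∎

**Theorem 5.2.** *For the Gaussian kernel, $\Lambda\le(2/\sqrt3)^d$ for every $d$, and*
$$
\Lambda\ge\Big(\tfrac{\sqrt{15}}4-o(1)\Big)\Big(\tfrac2{\sqrt3}\Big)^d\qquad(d\to\infty).
$$
*Every radial regular kernel satisfies $\Lambda\ge\big(\sqrt{3/8}-o(1)\big)(2/\sqrt3)^d$, where the $o(1)$ term does not depend on the kernel.*

**Proof.** See Appendix A.5. ∎

**Remark 5.3.** The Gaussian is thus minimax optimal among radial regular kernels, up to a constant factor. Heavier tails cannot remove the exponential loss, but the pole of the Laplace kernel removes it entirely. The lower bounds come from spheres on which the dominant interactions occur at an angle of $60^\circ$. This is why the base $2/\sqrt3$ is that of the classical lower bound for kissing numbers (Wyner, 1965).

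## 6 Finitely Many Particles on the Line

Let $d=1$ and $k(x)=e^{-|x|/h}/(2h)$. In (1.1) we set $k'(0)=0$, as for every smooth even kernel. Let $\pi=e^{-V}$ with $V\in C^3$, and assume that there are $a<b$ with
$$
\begin{gathered}
hV'<-1\text{ on }(-\infty,a),\qquad |hV'|<1\text{ on }(a,b),\qquad hV'>1\text{ on }(b,\infty),\\
q:=\pi-h^2\pi''=\pi\,(1+h^2V''-h^2V'^2)>0\text{ on }[a,b].
\end{gathered}\tag{6.1}
$$
If $\inf V''>0$, this holds for every $h$. If $V''>0$ outside a compact set and $|V'|\to\infty$, it holds for all small $h$. The second case covers every confining polynomial potential, with any number of wells.

Under (6.1) the envelope is explicit. Extend $\pi|_{[a,b]}$ by $\pi(a)e^{(x-a)/h}$ on the left and by $\pi(b)e^{(b-x)/h}$ on the right. The resulting function is $C^1$, dominates $\pi$, and is mapped to $q\mathbf 1_{[a,b]}$ by $1-h^2\partial_x^2$. It is therefore $u_*$, and
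$$
\check\rho=\frac{q\,\mathbf 1_{[a,b]}}M,\qquad M=\int_a^b\pi+h\pi(a)+h\pi(b).\tag{6.2}
$$

**Theorem 6.1.** *Assume (6.1). There are $J_0,C,c>0$, depending only on $\pi$ and $h$, such that the following hold for $J\ge J_0$.*

*(a) There is exactly one configuration $\boldsymbol X^*$ of KDE points with $X_1^*<\dots<X_J^*$. Every solution of (1.1) with $X_1(0)<\dots<X_J(0)$ exists for all time, has no collisions, and converges to $\boldsymbol X^*$.*

*(b) These points satisfy*
$$
\sup_{x\in\mathbb R}\Big|\frac{\mathrm{KDE}[\boldsymbol X^*](x)}{k*\check\rho(x)}-1\Big|\le\frac C{J^2},\qquad R(\mu_{\boldsymbol X^*})\le R_{\mathrm{opt}}+\frac C{J^2},
$$
*and, for every $f\in C_b^2(\mathbb R)$,*
$$
\Big|\frac1J\sum_jf(X_j^*)-\int f\,d\check\rho\Big|\le\frac C{J^2}\,\|f-h^2f''\|_\infty .
$$

*(c) Every probability measure $\mu$ with at most $J$ atoms, whatever their weights, has $R(\mu)\ge R_{\mathrm{opt}}+cJ^{-2}$.*

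*If $V''\ge\alpha>0$, then (a) holds for every $J$, and $\|\boldsymbol X(t)-\boldsymbol X^*\|_\infty\le e^{-\alpha t}\|\boldsymbol X(0)-\boldsymbol X^*\|_\infty$.*

**Proof.** See Appendix A.6. ∎

## 7 Applications

### 7.1 Variational inference

At a fixed bandwidth, the dynamics can move away from the reverse Kullback–Leibler optimum. Take $\pi=\mathcal N(0,1)$, the Laplace kernel and $h=1$. For $\mu$ with finite second moment, the identity $\int|x|k(x-y)\,dx=|y|+e^{-|y|}$ gives
$$
D_{\mathrm{KL}}(k*\mu\|\pi)=D_{\mathrm{KL}}(k\|\pi)+D_{\mathrm{KL}}(k*\mu\|k)+\int\Big(\frac{y^2}2+1-|y|-e^{-|y|}\Big)d\mu(y).
$$
For other $\mu$ the divergence is infinite. The integrand is positive for $y\ne0$, so the unique minimizer is $\delta_0$. It gives the textbook Laplace proposal for the normal distribution, with $R(\delta_0)\approx1.3155$.

By Theorem 6.1, distinct particles started arbitrarily close to this minimizer leave it. As $t\to\infty$ and then $J\to\infty$, their distribution tends to $\check\rho\propto(2-x^2)e^{-x^2/2}\mathbf 1_{[-1,1]}$, with $R(\check\rho)=R_{\mathrm{opt}}\approx1.1666$.

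### 7.2 Exact sampling

The importance weights $\pi/k*\check\rho$ are bounded by $M$, so their variance is at most $M-1$. Boundedness also allows reweighting to be replaced by rejection, which yields exact independent samples without the normalizing constant.

In the setting of Theorem 6.1, the required supremum is easy to compute. Step 2 of Appendix A.6 shows that $\pi/\mathrm{KDE}[\boldsymbol X^*]$ has exactly one critical point between consecutive particles. The supremum is attained at one of these points or at $a$ or $b$.

### 7.3 The ratio test

Klebanov (2024, Section 7.1) detects badly placed particles through fluctuations of $r=\pi/\mathrm{KDE}[\boldsymbol X]$ over the particles. If the maximum is taken over all of space, this test certifies closeness to $\check\rho$ in every dimension.

**Proposition 7.1.** *Let $\kappa$ be regular and let $\boldsymbol X$ be any configuration. With $r_-=\min_jr(X_j)$ and $r_+=\sup_xr(x)$,*
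$$
\|r_-\mu_{\boldsymbol X}-m\|^2\le(1-r_-/r_+)\,\|m\|^2 .
$$
*If $r_+/r_-\to1$ along a sequence of configurations, then $\mu_{\boldsymbol X}\to\check\rho$ weakly and $r_\pm\to M$.*

**Proof.** Put $n=r_-\mu_{\boldsymbol X}$. Then
$$
\|n-m\|^2=\int(k*n-u_*)\,dn+\int(\pi-k*n)\,dm .
$$
The first integral is nonpositive, since $k*n\le\pi\le u_*$ on $\operatorname{supp}n$. In the second, use $k*n\ge(r_-/r_+)\pi$ and $\int\pi\,dm=\|m\|^2$. By (4.2) the measures $n$ are bounded and tight. The energy is weakly continuous, so $m$ is their only possible weak limit. ∎

## 8 Conclusion and Outlook

When a target cannot be deconvolved, the role of $\check\rho$ passes to the normalized envelope measure. Its KDE covers the whole target, and the rejection constant measures its quality. That constant is optimal for the Laplace kernel and within $(2/\sqrt3)^d$ of optimal for the Gaussian kernel.

In dimension $d\ge2$, our results identify stationary states and do not prove convergence in time. Outside Theorems 4.4 and 6.1, the noiseless dynamics may have other equilibria, and $\check\rho$ is singled out by vanishing noise or by the ratio test. It would be interesting to know whether Theorem 4.4 extends to all strongly log-concave targets.

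## Appendix A: Proofs

After rescaling space and time, we assume $h=1$.

### A.1 Proof of Theorem 4.2

Multiplying $\rho$ by a constant turns (4.1) into
$$
n=(\pi/k*n)^{1/\varepsilon}.\tag{A.1}
$$
So $\varepsilon$-stationary densities correspond bijectively to positive, continuous, integrable solutions of (A.1).

*Step 1: Uniqueness.* Such a solution has finite energy, since $\|n\|^2=\int\pi n^{1-\varepsilon}\le\int\pi(1+n)$. Two solutions satisfy
$$
\|n-n'\|^2=\int\pi\,(n^{-\varepsilon}-n'^{-\varepsilon})(n-n')\le0,
$$
so they coincide. An envelope measure has energy $\int\pi\,dm<\infty$. Two of them satisfy
$$
\|m-m'\|^2=\int(\pi-k*m')\,dm+\int(\pi-k*m)\,dm'\le0,
$$
so they also coincide.

*Step 2: A priori bounds.* Tile $\mathbb R^d$ by half-open unit cubes $Q$ and put $s_Q=\sup_Q\pi/\kappa_1$. Suppose $n$ solves (A.1) on a union $D$ of such cubes and vanishes elsewhere. On $Q\subset D$ we have $k*n\ge\kappa_1n(Q)$, so
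$$
n\le\big(s_Q/n(Q)\big)^{1/\varepsilon}\text{ on }Q,\qquad\text{and hence}\qquad n(Q)\le s_Q^{1/(1+\varepsilon)}\le s_Q+s_Q^{1/2}.\tag{A.2}
$$
By the decay of $\pi$, the last bounds have a finite sum $B$, which is independent of $\varepsilon$ and $D$. Since $\int_Qk*n\le B$, Jensen's inequality gives $n(Q)\ge(\inf_Q\pi/B)^{1/\varepsilon}$. By (A.2), $n$ is then bounded on $Q$ by a constant independent of $D$.

*Step 3: Existence for $\varepsilon>0$.* Let $D=[-N,N)^d$. For a probability density $\rho$ on $D$, let $T\rho$ be the probability density proportional to $\mathbf 1_D(\pi/k*\rho)^{1/\varepsilon}$. On $D$ we have $k*\rho\ge\inf_{D-D}k>0$, and Jensen's inequality bounds the normalizing integral from below. So $T\rho\le L$ for some $L$ independent of $\rho$.

The probability densities on $D$ bounded by $L$ form a convex, weak-$*$ compact, metrizable set. Since $k\in L^1$, weak-$*$ convergence implies pointwise convergence of $k*\rho$, so $T$ is continuous on this set. The Schauder–Tychonoff theorem gives a fixed point, and a multiple $n_N$ of it solves (A.1) on $D$.

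By Step 2, a subsequence of $(n_N)$ converges weakly, and locally weak-$*$ in $L^\infty$, to some $n\ne0$. Split $k$ into an integrable part of compact support and a bounded continuous part. This shows that $k*n_N\to k*n$ pointwise and that $k*n$ is continuous and positive. Hence $n$ solves (A.1), which proves (b). We denote this solution by $n_\varepsilon$.

*Step 4: Vanishing noise.* By (A.2), every sequence $\varepsilon\to0$ has a subsequence along which $n_\varepsilon$ converges weakly to a measure $m$. Then $k*n_\varepsilon\to u:=k*m$ in $L^1$. Indeed, this holds for nonnegative kernels in $C_c$ by Scheffé's lemma, and these approximate $k$ in $L^1$.

By (A.1), the set $\{k*n_\varepsilon\le\pi/(1+\delta)\}$ has volume at most $B(1+\delta)^{-1/\varepsilon}$ for each $\delta>0$. So $u\ge\pi$ almost everywhere. For regular kernels, continuity gives the inequality everywhere. For the Laplace kernel, it follows from $u\ge e^{-t}\gamma_t*u\ge e^{-t}\gamma_t*\pi$ by letting $t\to0$.

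Suppose $u(x_0)>\pi(x_0)$. Choose $L$ so that $\bar k=\min(k,L)\in C_0$ satisfies $\bar k*m(x_0)>\pi(x_0)$. Since $\bar k*n_\varepsilon\to\bar k*m$ locally uniformly, there are $\delta>0$ and a ball around $x_0$ on which eventually $k*n_\varepsilon\ge(1+\delta)\pi$. By (A.1), $n_\varepsilon\to0$ uniformly on that ball, so $x_0\notin\operatorname{supp}m$.

Thus $m$ is an envelope measure, and its uniqueness gives (c). Finally, $M=\int u_*\ge1$. Equality forces $u_*=\pi$, because $u_*-\pi$ is nonnegative and lower semicontinuous. Conversely, if $\pi=k*\nu$, then $\nu$ is an envelope measure. ∎

### A.2 The domination principle

Let $k$ be the Laplace kernel, and put $P_tw=e^{-t}\gamma_t*w$ and $P_0w=w$. A function $w\ge0$ is *excessive* if it is lower semicontinuous and $P_tw\le w$ for all $t$. In that case $P_tw\to w$ pointwise as $t\to0$. Hence two excessive functions that agree almost everywhere agree everywhere.

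Potentials $k*n$ are excessive, and so are the functions $e^{y\cdot x}$ with $|y|\le1$. The class is closed under translations, sums, positive multiples and finite minima. We include Cartan's proof of the following classical fact.

**Lemma A.1.** *If $n$ has finite energy, $w$ is excessive, and $k*n\le w$ on $\operatorname{supp}n$, then $k*n\le w$ everywhere. In particular, every excessive majorant of $\pi$ dominates $u_*$.*

**Proof.** The function $z=\min(k*n,w)$ is excessive and integrable. The functions $(z-P_tz)/t$ are nonnegative, have integral at most $\int z$, and converge to $n':=(1-\Delta)z$ as distributions. So $n'$ is a finite measure and $z=k*n'$. We have
$$
\langle n',n'\rangle\le\langle n,n'\rangle=\int z\,dn=\langle n,n\rangle .
$$
Hence $\|n-n'\|^2\le0$, so $n'=n$ and $z=k*n$. ∎

### A.3 Proof of Theorem 4.4

Take $\pi=e^{-V}$ unnormalized.

*Step 1: The envelope is stationary.* We use the standard semiconvexity argument for obstacle problems. Let $L=\sup\|\nabla^2\pi\|<\infty$. For each $y$, the function $\frac12\big(u_*(\cdot+y)+u_*(\cdot-y)+L|y|^2\big)$ is an excessive majorant of $\pi$, so it dominates $u_*$. Hence $\Delta u_*\ge-dL$ as distributions. Lemma A.1 also gives $u_*\le1$. So $m=u_*-\Delta u_*$ is a bounded density. The $C^1$ function $u_*/\pi$ is minimal on $\operatorname{supp}m$, so $\check\rho$ is stationary.

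*Step 2: A family of barriers.* Let $\phi=\log(u_*/\pi)\ge0$ and $\mathcal C=\{\phi=0\}\supset\operatorname{supp}m$. The set $\mathcal C$ is compact, because $u_*\ge ce^{-2|x|}$. For $0<\lambda\le1$, put
$$
w_\lambda=u_*(\cdot/\lambda)^{\lambda^p}=\pi e^{\phi_\lambda},\qquad\phi_\lambda=\lambda^p\phi(\cdot/\lambda).
$$
We have $\gamma_t*[u_*(\cdot/\lambda)]\le e^{t/\lambda^2}u_*(\cdot/\lambda)$. Jensen's inequality then gives $\gamma_t*w_\lambda\le e^{\lambda^{p-2}t}w_\lambda$. So $w_\lambda$ is an excessive majorant of $\pi$, and Lemma A.1 gives $\phi(\lambda x)\le\lambda^p\phi(x)$. Consequently,
$$
\lambda\mathcal C\subset\mathcal C\quad(0\le\lambda\le1),\qquad x\cdot\nabla\phi(x)\ge p\,\phi(x).\tag{A.3}
$$

*Step 3: $\lambda\mathcal C\subset\operatorname{int}\mathcal C$ for $0\le\lambda<1$.* Since $0\in\mathcal C$, it suffices to treat $\lambda>0$.

First let $p>2$. Put $\theta=\lambda^p$ and $\eta=1-\lambda^{p-2}>0$. Choose $\chi\in C_c^\infty$ equal to $1$ near $\mathcal C$, and define
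$$
z_y=\exp\Big(\frac{\chi\,(V(\cdot-y)-V)}{1-\theta}\Big),\qquad w=w_\lambda(\cdot-y)\,z_y^{1-\theta}.
$$
As $y\to0$, $z_y\to1$ in $C_b^2$. So for small $y$ we have $\Delta z_y\le\eta z_y$, and hence $\gamma_t*z_y\le e^{\eta t}z_y$. By Hölder's inequality,
$$
\gamma_t*w\le e^{(\lambda^{p-2}+(1-\theta)\eta)t}\,w\le e^tw,
$$
so $w$ is excessive. Where $\chi=1$ we have $w=\pi e^{\phi_\lambda(\cdot-y)}\ge\pi$. Lemma A.1 gives $u_*\le w$. For small $y$, $w=\pi$ on $\lambda\mathcal C+y$, so this set lies in $\mathcal C$.

Now let $p=2$. Then $V=\frac12x^\top Ax$ with $A$ positive definite. As in optimal stopping, put $v_0=\pi$ and $v_{i+1}=\sup_{t\ge0}P_tv_i$. These functions are bounded by $u_*$ and increase to an excessive majorant of $\pi$, which must be $u_*$. The formula
$$
\frac{P_tv_i}\pi(x)=e^{-t}\int\gamma_t(y)\,e^{-V(y)-y^\top Ax}\,\frac{v_i}\pi(x+y)\,dy
$$
shows by induction that $v_i/\pi$ is log-convex. Thus $\phi$ is convex, and so is $\mathcal C$. If $|Ay|\le1$, then $x\mapsto\pi(y)e^{-Ay\cdot(x-y)}$ is an excessive majorant of $\pi$ touching it at $y$, so $y\in\mathcal C$. Hence $0\in\operatorname{int}\mathcal C$, and the claim follows from convexity.

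*Step 4: Structure of a stationary density.* Let $\rho$ be bounded and stationary, with support $S$. Put $u=k*\rho$, $g=u/\pi$, $f=\log g$ and $q=\pi-\Delta\pi$. From $\rho=u-\Delta u$ we get
$$
\pi\Delta g+2\nabla\pi\cdot\nabla g=gq-\rho\quad\text{a.e.}\tag{A.4}
$$
Since $\nabla g=0$ on $S$ and $g\in W^{2,s}_{\mathrm{loc}}$, the left side vanishes almost everywhere on $S$. So $\rho=gq\mathbf 1_S$. By homogeneity, $|\nabla V|\ge c|x|^{p-1}$ and $|\Delta V|\le C|x|^{p-2}$. Therefore $q=\pi(1+\Delta V-|\nabla V|^2)<0$ for large $|x|$, and $S$ is compact.

*Step 5: Upper bound.* For $0<\lambda\le1$, let $x_\lambda$ maximize $f-\phi_\lambda$ over $S$, with value $F(\lambda)$. Then $u\le e^{F(\lambda)}w_\lambda$ on $S$, and hence everywhere by Lemma A.1. So $x_\lambda$ is a global maximizer, and $\nabla\phi_\lambda(x_\lambda)=\nabla f(x_\lambda)=0$. By (A.3), $x_\lambda\in\lambda\mathcal C$. It follows that
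$$
F(\lambda)=f(x_\lambda)=\max_{\lambda\mathcal C}f .
$$
The right side is continuous and nondecreasing on $[0,1]$, and equals $f(0)$ at $\lambda=0$. As $s\uparrow1$,
$$
0\le F(\lambda)-F(s\lambda)\le f(x_\lambda)-f(sx_\lambda)=o(1-s).
$$
A continuous function whose left derivative vanishes everywhere is constant. Hence $F(1)=f(0)$, which gives $u\le g(0)u_*$.

*Step 6: Lower bound.* By Step 3, $\Omega=\operatorname{int}\mathcal C$ is connected, contains $0$, and is dense in $\mathcal C$. In $\Omega$ we have $u_*=\pi$, so $q=m\ge0$ there. The right side of (A.4) equals $gq\mathbf 1_{S^c}$ and is thus nonnegative in $\Omega$.

By Step 5, $g\le g(0)$ in $\Omega$. A $W^{2,d}_{\mathrm{loc}}$ subsolution with an interior maximum is constant (Gilbarg and Trudinger, 2001, Theorem 9.6). So $u=g(0)u_*$ on $\mathcal C$, and Lemma A.1 gives $g(0)u_*\le u$ everywhere. Therefore $\rho=g(0)m=\check\rho$. ∎

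### A.4 Proof of Theorem 5.1

(a) The first claim is Lemma A.1. Integrating it gives $|n|\ge M$. Equality forces $k*n=u_*$ almost everywhere, so $n=m$.

(b) *Upper bound.* Let $k*n\ge\pi$, and let $K\subset\operatorname{supp}m$ be compact and nonempty. Let $\nu$ minimize the energy among probability measures on $K$, with minimum $E>0$. The first-order conditions give $k*\nu\ge E$ on $K$ and $k*\nu=E$ on $\operatorname{supp}\nu$. By (5.1),
$$
E\,m(K)\le\langle\nu,m\rangle=\int\pi\,d\nu\le\langle\nu,n\rangle\le\Lambda E\,|n| .
$$
Taking the supremum over $K$ and the infimum over $n$ gives $M\le\Lambda R_{\mathrm{opt}}$.

*Lower bound.* Fix $\boldsymbol X$ and $y\in\mathbb R^d$. Put $K=\{X_1,\dots,X_J\}$ and $\nu=\mu_{\boldsymbol X}/\max_j\mathrm{KDE}[\boldsymbol X](X_j)$, so that $k*\nu\le1$ on $K$. Consider the unnormalized targets
$$
\pi_N=k(\cdot-y)\,e^{-N\operatorname{dist}(\cdot,K)} .
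$$
They satisfy $\pi_N\le k*\delta_y$, so $R_{\mathrm{opt}}\le1$. Their envelope measures $m_N$ satisfy
$$
\int k*\nu\,dm_N\ge\int\pi_N\,d\nu=k*\nu(y).
$$
By (4.2), the mass of $m_N$ outside any fixed neighborhood of $K$ tends to zero. Since $k*\nu$ is bounded, continuous and at most $1$ on $K$, we obtain $\liminf|m_N|\ge k*\nu(y)$. The supremum of the right side over $\boldsymbol X$ and $y$ is $\Lambda$. ∎

### A.5 Proof of Theorem 5.2

*Upper bound.* It suffices to show that, for all $\boldsymbol X$ and $y$,
$$
\sum_j\frac{k(X_j-y)}{\sum_ik(X_j-X_i)}\le\Big(\frac2{\sqrt3}\Big)^d.\tag{A.5}
$$
Indeed, replacing each denominator by the largest one then bounds $\Lambda$. By translation, assume $y=0$.

Let $\gamma$ be the standard Gaussian measure. Mehler's kernel
$$
G_r(\xi,\eta)=(1-r^2)^{-d/2}\exp\frac{2r\,\xi\cdot\eta-r^2(|\xi|^2+|\eta|^2)}{2(1-r^2)}
$$
is the density of $\mathcal N(r\xi,(1-r^2)I)$ with respect to $\gamma$. It satisfies $\int G_r(\xi,\cdot)G_r(\eta,\cdot)\,d\gamma=G_{r^2}(\xi,\eta)$. Put
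$$
\xi_j=\sqrt{3/2}\,X_j,\qquad a_j=e^{-|X_j|^2/4},\qquad g_j=G_{1/\sqrt2}(\xi_j,\cdot),\qquad g=\sum_ia_ig_i .
$$
Then
$$
e^{-|X_i-X_j|^2/2}=\Big(\frac{\sqrt3}2\Big)^da_ia_j\,G_{1/2}(\xi_i,\xi_j)=\Big(\frac{\sqrt3}2\Big)^da_ia_j\int g_ig_j\,d\gamma .
$$
So the left side of (A.5) equals $(2/\sqrt3)^d\sum_ja_j/\int g\,g_j\,d\gamma$. Jensen's inequality for the probability measures $g_j\,d\gamma$ gives
$$
\sum_j\frac{a_j}{\int g\,g_j\,d\gamma}\le\sum_ja_j\int\frac{g_j}g\,d\gamma=1 .
$$

*Lower bounds.* Let $d\ge4$ and write $k(r)$ for the radial profile. Let $T$ have density proportional to $(1-t^2)^{(d-3)/2}$ on $(-1,1)$. Applying (5.1) to the uniform measure on a sphere of radius $r$, and evaluating at its center, gives
$$
k(r)\le\Lambda\,\mathbb E\,k\big(r\sqrt{2-2T}\big).\tag{A.6}
$$
For the Gaussian kernel, take $r^2=2d/3$. For a general radial kernel, integrate (A.6) against $r^{2d/3-1}dr$. The integral $\int_0^\infty k(r)r^{2d/3-1}dr$ is positive and finite, because $k$ is bounded and integrable on $\mathbb R^d$, and it cancels. The two cases give $\Lambda\ge1/\mathbb E\,e^{d\psi(T)}$ with, respectively,
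$$
\psi(t)=\tfrac13(2t-1)\qquad\text{and}\qquad\psi(t)=-\tfrac13\log(2-2t).
$$
In both cases $\psi(\frac12)=0$, and $\Psi(t)=\psi(t)+\frac12\log(1-t^2)$ is strictly concave with its maximum at $\frac12$. The values of $|\Psi''(\frac12)|$ are $20/9$ and $8/9$. Laplace's method, applied to the expectation and to the normalizing integral, gives
$$
\mathbb E\,e^{d\psi(T)}\sim(3/4)^{(d-3)/2}\,|\Psi''(\tfrac12)|^{-1/2}.
$$
The stated constants follow from $\frac{27}{64}\cdot\frac{20}9=\frac{15}{16}$ and $\frac{27}{64}\cdot\frac89=\frac38$. ∎

### A.6 Proof of Theorem 6.1

*Step 1: Monotonicity.* On the convex set $\mathcal O=\{X_1<\dots<X_J\}$, equation (1.1) reads $\dot{\boldsymbol X}=v(\boldsymbol X)$, where
$$
v_j=-V'(X_j)+\frac{A_j-B_j}{A_j+B_j},
$$
$$
A_j=\frac1{2J}\Big(\frac12+\sum_{i<j}e^{X_i-X_j}\Big),\qquad B_j=\frac1{2J}\Big(\frac12+\sum_{i>j}e^{X_j-X_i}\Big).
$$
These formulas define a $C^1$ field on all of $\mathbb R^J$. If $X_j=X_{j+1}$, then $v_{j+1}-v_j=1/(J(A_j+B_j))>0$. So there is no first collision, and $v$ has no zero on $\partial\mathcal O$. Moreover, $v_j>0$ if $X_j\le a$ and $v_j<0$ if $X_j\ge b$. Hence solutions are bounded and global, and all KDE points lie in $(a,b)$.

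The Jacobian acts by
$$
(Dv\,\xi)_j=-V''(X_j)\xi_j+\sum_{i\ne j}c_{ji}(\xi_i-\xi_j),\qquad
c_{ji}=\frac{e^{-|X_i-X_j|}}{J(A_j+B_j)^2}\times\begin{cases}B_j,&i<j,\\A_j,&i>j.\end{cases}\tag{A.7}
$$
Its off-diagonal entries are positive. The difference of two solutions, and the derivative of one solution, therefore solve linear systems that preserve componentwise nonnegativity (see Smith, 1995, Chapter 3).

Translate $\boldsymbol X(0)$ to the left until it lies below $a$, and to the right until it lies above $b$. The first resulting solution increases and the second decreases, so both converge to KDE points. They enclose $\boldsymbol X(t)$ for all $t$. Thus KDE points exist, and (a) will follow from their uniqueness.

If $V''\ge\alpha$, the row sums in (A.7) are at most $-\alpha$. The flow then contracts the maximum norm at rate $\alpha$, which proves the last assertion of the theorem.

*Step 2: Accuracy of any KDE points.* Let $\boldsymbol X\in\mathcal O$ be KDE points. Put $u=\mathrm{KDE}[\boldsymbol X]$, $g=u/\pi$ and $W=u'\pi-u\pi'=\pi^2g'$. At $X_j$, the derivative $u'$ jumps by $-1/J$, and stationarity says that the two one-sided limits of $W$ have mean zero. Hence
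$$
W(X_j\pm)=\mp\frac{\pi(X_j)}{2J},\qquad W(a)=W(b)=0.\tag{A.8}
$$
The second identity holds because $u'/u$ and $\pi'/\pi$ both equal $1$ at $a$ and $-1$ at $b$.

The particles divide $[a,b]$ into $J+1$ gaps. On each of them $u''=u$, so $W'=uq>0$. Thus $W$ and $g'$ are $O(1/J)$ on $[a,b]$.

The function $u/u_*$ equals $g$ on $[a,b]$ and is constant on each remaining half-line. It takes the value $1/M$, because $\int u=1$ and $\int u_*=M$. So $g=1/M+O(1/J)$ on $[a,b]$. For large $J$, $W'$ is therefore bounded below by a positive constant, and (A.8) shows that every gap has length $\ell=O(1/J)$.

On an interior gap, (A.8) gives $g'(X_j+)+g'(X_{j+1}-)=O(\ell/J)$. Also, $g'''$ is bounded there uniformly in $J$, since $|u^{(i)}|\le u\le\frac12$. The trapezoidal rule for $\int g'$ gives
$$
g(X_{j+1})-g(X_j)=O(\ell^2/J+\ell^3)=O(\ell J^{-2}).
$$
The absolute values of these increments sum to $O(J^{-2})$. Within any one gap, $g$ varies by $O(\ell/J)=O(J^{-2})$. Therefore $u/u_*=1/M+O(J^{-2})$ on all of $\mathbb R$.

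Since $M=R_{\mathrm{opt}}$, this proves the first two bounds in (b). The third follows from
$$
\int f\,d(\mu_{\boldsymbol X}-\check\rho)=\int(f-f'')(u-k*\check\rho).
$$

*Step 3: A positive test vector.* Let $\bar x\in(a,b)$ be the barycenter of $\pi\mathbf 1_{[a,b]}+\pi(a)\delta_a+\pi(b)\delta_b$. On $[a,b]$, define
$$
w(x)=(\bar x-a)\pi(a)+\int_a^x(\bar x-y)\pi(y)\,dy,\qquad\xi=\frac{w-w''}q .
$$
Then $w'(a)=w(a)$ and $w'(b)=-w(b)$. Extending $w$ by decaying exponentials shows that $w=k*(\xi m)$ on $[a,b]$. We also have $w''=-V'w'-\pi$.

On $[a,\bar x]$ we have $w'\ge0$ and $(w-w')'=(1+V')w'+\pi>0$. On $[\bar x,b]$ we have $w'\le0$ and $(w+w')'=(1-V')w'-\pi<0$. With the boundary conditions, this gives $w\ge|w'|$. Hence
$$
q\xi=w+V'w'+\pi\ge\pi>0.\tag{A.9}
$$

Consider any sequence of ordered configurations in $[a,b]^J$, $J\to\infty$, with $\mu_{\boldsymbol X}\to\check\rho$ weakly, and put $\xi_j=\xi(X_j)$. We claim that
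$$
\max_j\big|(Dv\,\xi)_j+1\big|\to0.\tag{A.10}
$$
Let $A(x)=\frac12\int_a^xe^{y-x}d\check\rho(y)$ and $B(x)=\frac12\int_x^be^{x-y}d\check\rho(y)$. Define $\tilde A,\tilde B$ in the same way with $\xi\,d\check\rho$ in place of $d\check\rho$. Then
$$
A+B=\frac\pi M,\qquad B-A=\frac{\pi'}M,\qquad\tilde A+\tilde B=\frac wM,\qquad\tilde B-\tilde A=\frac{w'}M .
$$
Since $\check\rho$ has no atoms, the one-sided sums in (A.7) converge to the corresponding integrals uniformly in $j$. So, up to a uniform $o(1)$, $(Dv\,\xi)_j$ is the value at $X_j$ of
$$
-V''\xi+\frac{2B\tilde A+2A\tilde B-4AB\,\xi}{(A+B)^2}=-(V''+1-V'^2)\,\xi+\frac{w+V'w'}\pi .
$$
By (A.9), this equals $-1$, which proves (A.10).

*Step 4: Uniqueness.* Suppose there are distinct KDE configurations $\boldsymbol X,\boldsymbol Y\in\mathcal O$ for arbitrarily large $J$. By Step 2, both empirical measures converge to $\check\rho$. Its density is positive on $[a,b]$, so the quantiles converge uniformly and $\|\boldsymbol X-\boldsymbol Y\|_\infty\to0$.

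Consequently, (A.10) holds uniformly along the segment from $\boldsymbol X$ to $\boldsymbol Y$, and $Dv$ is bounded there in the $\ell^\infty$ operator norm. Put $\xi_j=\xi(X_j)$ and
$$
\bar D=\int_0^1Dv\big((1-s)\boldsymbol X+s\boldsymbol Y\big)\,ds .
$$
By uniform continuity of $\xi$, all components of $\bar D\xi$ are negative for large $J$. Also $\bar D(\boldsymbol Y-\boldsymbol X)=0$.

After exchanging $\boldsymbol X$ and $\boldsymbol Y$ if necessary, $t=\max_j(Y_j-X_j)/\xi_j>0$. The vector $z=t\xi-(\boldsymbol Y-\boldsymbol X)$ is nonnegative and has a zero component $z_j$. The off-diagonal entries of $\bar D$ are positive, so $(\bar Dz)_j\ge0$. But $(\bar Dz)_j=t(\bar D\xi)_j<0$. This contradiction proves (a).

*Step 5: Optimality.* Let $\mu$ have at most $J$ atoms and $R(\mu)<\infty$. Put $z=R(\mu)\,k*\mu$. By Theorem 5.1(a), $z\ge u_*$, so
$$
R(\mu)-M=\int(z-u_*)\ge\int_a^b(z-\pi).
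$$
The atoms divide $[a,b]$ into at most $J+1$ gaps. On each of them, $z-\pi\ge0$ and $(z-\pi)''=z-\pi''\ge q_0:=\min_{[a,b]}q$. Taylor expansion about the midpoint shows that a gap of length $\ell$ contributes at least $q_0\ell^3/24$. By convexity of $\ell\mapsto\ell^3$,
$$
R(\mu)-M\ge\frac{q_0(b-a)^3}{24(J+1)^2},
$$
which proves (c). ∎
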